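# Exact Reliability of Multicast under Random Linear Network Coding: Polynomial Time for Four Users, #P₁-Complete for a Large Constant Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that all $L$ users of a lossy multicast network recover a message sent with Random Linear Network Coding (RLNC) over a field of size $q$. Exact expressions are known for one and two users, and larger networks have been treated by bounds. We determine how far an exact analysis can go. For non-systematic RLNC, the probability can be computed in polynomial time for $L\le4$, and it is a polynomial in $1/q$ for $L\le5$. For $L\ge7$ it is in general not a rational function of $q$. Our main result concerns every fixed $L\ge L_0$, where $L_0$ is an absolute constant that we do not compute. Exact evaluation is then #P₁-complete, even if the field is fixed and all users share one fixed rational erasure rate in $(0,1)$. Hence no polynomial-time formula exists unless EXP = NEXP. Unconditionally, the number of $\mathbb F_q$-solutions of any system of integer polynomial equations is a linear combination of $L$-user delivery probabilities, with coefficients rational in $q$. Weaker versions of these results hold for systematic RLNC.

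## I. Introduction

In a multicast network operated under Random Linear Network Coding (RLNC) [2], a source sends $N$ random linear combinations of $K$ packets to $L$ users over erasure links. The basic reliability metric is the *probability of successful delivery*, that is, the probability that every user can decode. Users who receive the same packet also share its coding vector. Their decoding events are therefore dependent even when the links are independent.

For one user, the probability is known exactly for non-systematic [3] and systematic [4] codes. For two users and non-systematic codes, it was obtained in [5] by conditioning on the rank of the shared packets. Tsimbalo, Tassi and Piechocki [1] posed the problem for arbitrary $L$. They observed that the number of groups of shared packets grows exponentially with $L$, and turned to lower bounds. Later work treats relay networks [6] and the rank of a single sparse coding matrix [7]. We know of no efficient exact expression for more than two users.

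The exponential number of groups does not explain this gap, because it is a constant once $L$ is fixed. One would expect each $L$ to have a formula of the two-user kind, only with more nested sums. We show that this expectation is wrong. The contributions are as follows.

- We express the delivery probability, for any $L$, through the numbers of $L$-tuples of subspaces whose sums have prescribed dimensions. This gives a closed form for three users, a polynomial-time algorithm for four, and a polynomial in $1/q$ for five.
- We prove the converse. Each of these numbers can be recovered from the delivery probabilities of a network whose users share one rational packet erasure rate (PER) in $(0,1)$. It follows that, from seven users on, no general formula is rational in $q$.
- For such networks and every fixed $L$ above an absolute constant, we prove that exact evaluation is #P₁-complete. We also prove that the delivery probabilities generate the solution counts of all systems of integer polynomial equations.
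- The results above concern non-systematic codes. For systematic codes we give a polynomial-time algorithm for three users, and we extend the non-rationality and the conditional impossibility of polynomial-time evaluation.

The closest earlier results are the universality theorems of Mnëv [8] and of Belkale and Brosnan [9], the network coding construction of Dougherty, Freiling and Zeger [10], and the matrix von Staudt constructions of Kühne, Pendavingh and Yashfe [11]. In all of them the matroid, graph or network grows with the encoded system. Here the network is a fixed star with identical links, and the whole instance must be carried by the two integers $K$ and $N$. The class #P₁ and the use of interpolation in counting reductions are due to Valiant [12]. Beame *et al.* [13] proved #P₁-completeness for a fixed first-order sentence, and like them we encode one universal machine.

Section II gives the model and background. Section III contains the results, with the central construction deferred to Appendix A. Section IV works through a numerical example, and Section V concludes.

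## II. System Model and Background

The $k$-th transmitted packet has coding vector $\mathbf g_k\in\mathbb F_q^K$, $k=1,\dots,N$. In non-systematic RLNC these vectors are independent and uniform. In systematic RLNC, $N\ge K$ and the first $K$ of them are replaced by the unit vectors. User $j\in[L]=\{1,\dots,L\}$ loses each packet with probability $\epsilon_j$, independently of everything else. A user decodes if its received vectors span $\mathbb F_q^K$.

We write $P_L(K,N)$ and $P_L^*(K,N)$ for the probability that all users decode, in the non-systematic and systematic case respectively. The network is *homogeneous* if all $\epsilon_j$ equal some $\epsilon$. A packet is received by exactly the users in $S\subseteq[L]$ with probability
$$p_S=\prod_{j\in S}(1-\epsilon_j)\prod_{j\notin S}\epsilon_j .$$
We put $\mathbb P(m)=\prod_{i=1}^m(1-q^{-i})$, so that $|\mathrm{GL}_m|=q^{m^2}\mathbb P(m)$.

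The *rank function* of a tuple $(V_1,\dots,V_L)$ of subspaces is $r(S)=\dim\sum_{j\in S}V_j$. It is a *polymatroid*: it is integer-valued, monotone and submodular, and $r(\emptyset)=0$. Table I lists the related notation. Note that $|\mathcal R_K|\le(K+1)^{2^L}$.

**Table I.** Notation for rank functions.

| Notation | Description |
|---|---|
| $r_j$ | $r(\{j\})$ |
| $\mathcal R_K$ | Set of polymatroids on $[L]$ with $r([L])\le K$ |
| $c_K(r)$ | Number of tuples of subspaces of $\mathbb F_q^K$ with rank function $r$ |
| $c(r)$ | $c_K(r)$ for $K=r([L])$ |

*Polynomial time* means time polynomial in $K$ and $N$, so these inputs are written in unary. The class #P₁ consists of the functions that count the accepting paths of a nondeterministic polynomial-time machine on the input $1^n$ [12]. Completeness refers to polynomial-time Turing reductions. If every unary language in NP is decidable in polynomial time, then EXP = NEXP [14]. In particular, this equality follows if a #P₁-hard function is computable in polynomial time.

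## III. Proposed Theoretical Framework

Rather than conditioning on the packets that users share, we apply Möbius inversion to what each user fails to learn. This device is familiar from the critical problem of Crapo and Rota [15]. Put $\mu(i)=(-1)^iq^{\binom i2}$ and
$$\mu_r=\prod_{j=1}^L\mu(r_j),\qquad \Phi_r=\sum_{S\subseteq[L]}p_S\,q^{-r(S)}.$$

**Lemma 3.1.** *For all $L,K,q$, all PERs and all $N\ge0$,*
$$P_L(K,N)=\sum_{r\in\mathcal R_K}c_K(r)\,\mu_r\,\Phi_r^{\,N}.\tag{1}$$

*Proof.* Let $W_j$ be the space of vectors orthogonal to all coding vectors received by user $j$. The user decodes if and only if $W_j=0$. By the $q$-binomial theorem, $\sum_{V\subseteq W}\mu(\dim V)$ equals $1$ for $W=0$ and $0$ otherwise. Hence
$$P_L(K,N)=\sum_{V_1,\dots,V_L}\ \prod_j\mu(\dim V_j)\ \Pr[V_j\subseteq W_j\text{ for all }j].\tag{2}$$
Let the tuple have rank function $r$. The event in (2) requires a packet received by exactly the users in $S$ to be orthogonal to $\sum_{j\in S}V_j$. This has probability $q^{-r(S)}$. Packets are independent, so the event has probability $\Phi_r^N$. ∎

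*Remark 3.1.* Suppose the reception pattern is fixed, with $\theta_S$ packets received by exactly the users in $S$. The same proof applies with $q^{-\sum_S\theta_Sr(S)}$ in place of $\Phi_r^N$. In [1, Lemma 3.1] this conditional probability is bounded below by the product of its marginals. We do not use that bound, which fails for some patterns. For $q=K=2$, six users holding the six pairs from four packets can never all decode, although each decodes with probability $3/8$.

### A. Networks with at Most Five Users

A *triple* $A=(A_0;A_1,A_2,A_3)$ is a vector space $A_0$ with three subspaces. A homomorphism $A\to B$ is a linear map $A_0\to B_0$ that sends each $A_j$ into $B_j$. By Gabriel's theorem [16], every triple is a direct sum, with unique multiplicities, of nine indecomposable triples:

- for each $S\subseteq[3]$, the one-dimensional triple $T_S$, whose $j$-th subspace is nonzero exactly when $j\in S$;
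- the triple $\Lambda$ of three distinct lines in a plane.

The dimension of $\mathrm{Hom}(T_S,T_{S'})$ is $1$ if $S\subseteq S'$ and $0$ otherwise. The dimensions of $\mathrm{Hom}(T_S,\Lambda)$, $\mathrm{Hom}(\Lambda,T_S)$ and $\mathrm{Hom}(\Lambda,\Lambda)$ are $\max(0,2-|S|)$, $\max(0,|S|-1)$ and $1$.

*Example 3.1 (three users).* A triple with multiplicities $a_S$ and $b$ has rank function
$$r(J)=\sum_{S\cap J\ne\emptyset}a_S+b\min(|J|,2).$$
Its endomorphism algebra has dimension
$$e=\sum_{S\subseteq S'}a_Sa_{S'}+b\Big(b+a_\emptyset+a_{[3]}+\sum_Sa_S\Big),$$
so it has $q^e\,\mathbb P(b)\prod_S\mathbb P(a_S)$ automorphisms. The orbit formula and (1) give
$$P_3(K,N)=\sum_{2b+\sum_S a_S=K}\frac{q^{K^2-e}\,\mathbb P(K)}{\mathbb P(b)\prod_S\mathbb P(a_S)}\ \mu_r\,\Phi_r^N .\tag{3}$$

**Theorem 3.1.** *Consider non-systematic RLNC.*

*(a) For $L\le4$ and rational PERs, $P_L(K,N)$ can be computed exactly in time polynomial in $K$, $N$, $\log q$ and the bit length of the PERs.*

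*(b) For $L\le5$ and fixed $K$, $N$ and PERs, $P_L(K,N)$ is a polynomial in $1/q$.*

*Proof.* By (1), it suffices to compute $c_K(r)$ for $L=4$ and to show that it is a polynomial in $q$ for $L=5$. Shorter tuples can be extended by zero subspaces. Positive powers of $q$ then cancel in (1), because $P_L\le1$. Passing to orthogonal complements, we may prescribe the dimensions of intersections instead of sums.

(a) We use a counting argument in the style of Lovász [17]. There are at most $(K+1)^9$ isomorphism classes of triples with $\dim A_0\le K$. Order them by increasing $\dim A_0$, and then by decreasing $\sum_{j=1}^3\dim A_j$.

Let $\mathrm{Sur}(A,I)$ count the homomorphisms $A\to I$ that map onto $I_0$. Let $\mathrm{Emb}(I,B)$ count the injective homomorphisms $f:I\to B$ with $I_j=f^{-1}(B_j)$ for all $j$. Every $f:A\to B$ factors through the triple induced by $B$ on $f(A_0)$. Therefore
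$$q^{\dim\mathrm{Hom}(A,B)}=\sum_I\frac{\mathrm{Sur}(A,I)}{|\mathrm{Aut}\,I|}\ \mathrm{Emb}(I,B).\tag{4}$$
In the chosen order, the first factor is a lower triangular matrix with unit diagonal. The second is upper triangular with diagonal entries $|\mathrm{Aut}\,I|$. Thus (4) is the unique LU factorisation of a known matrix, and Gaussian elimination finds both factors in polynomial time.

The number of quadruples in $\mathbb F_q^K$ whose first three members form a triple isomorphic to $B$, and induce a triple isomorphic to $I$ on the fourth, is
$$\frac{|\mathrm{GL}_K|}{|\mathrm{Aut}\,B|}\cdot\frac{\mathrm{Emb}(I,B)}{|\mathrm{Aut}\,I|}.$$
The intersections in such a quadruple have dimensions $\dim\mathrm{Hom}(T_J,B)$ and $\dim\mathrm{Hom}(T_J,I)$, for $J\subseteq[3]$. Summing over the appropriate pairs $(B,I)$ gives $c_K(r)$.

(b) Regard the first four subspaces as a representation $M$ of the affine quiver with four arrows into a common vertex. We use Hubery's theorem on Hall polynomials [18]. The isomorphism classes of representations over $\mathbb F_q$ fall into *decomposition classes* $\gamma$, labelled independently of $q$, with finitely many for each dimension vector. A class prescribes the summands outside the homogeneous tubes, and the degrees and Jordan types of the other summands. The following are polynomials in $q$:

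- the number $n_\gamma$ of isomorphism classes in $\gamma$;
- the common order $a_\gamma$ of their automorphism groups;
- the number $F^\gamma_{\alpha\beta}$ of subrepresentations $M'$ of any $M\in\gamma$ with $M'\in\beta$ and $M/M'\in\alpha$.

The class determines, independently of $q$, whether the four maps are injective and, if so, the dimensions of the intersections of their images. Indeed, these data are dimensions of spaces of homomorphisms from exceptional representations. They are field-independent for summands outside the homogeneous tubes. Homogeneous summands have injective maps with pairwise complementary images.

Choosing a fifth subspace is the same as choosing a subrepresentation $M'$ such that the four maps of $M/M'$ are injective. So $c_K(r)$ is a sum of terms $n_\gamma F^\gamma_{\alpha\beta}|\mathrm{GL}_K|/a_\gamma$ over a finite set that does not depend on $q$. It is a rational function with integer values at all prime powers, and hence a polynomial. ∎

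### B. Recovering the Coefficients from a Homogeneous Network

To invert (1) we must overcome one obstacle: different rank functions can have the same $\Phi_r$, and their terms can cancel. We separate a chosen $r$ from all others by adding private dimensions to its subspaces. This changes $c(r)$ only by a known factor.

**Lemma 3.2.** *Let $r$ be a polymatroid, and let $r^+(S)=r(S)+\sum_{j\in S}b_j$ with integers $b_j\ge0$. Then $c(r^+)=\rho(q)\,c(r)$ for an explicit rational function $\rho$ that is positive for $q\ge2$.*

*Proof.* Put $d=r([L])$, $\nu(S)=\sum_{j\in S}r_j-r(S)$ and $t_j=\nu([L])-\nu([L]\setminus\{j\})$. Then $0\le t_j\le r_j$.

A tuple counted by $c(r)$, together with a basis of each member, is a surjection $\bigoplus_j\mathbb F_q^{r_j}\to\mathbb F_q^d$ whose kernel $H$ meets each $\bigoplus_{j\in S}\mathbb F_q^{r_j}$ in dimension $\nu(S)$. Each such $H$ is the kernel of $|\mathrm{GL}_d|$ surjections, and its $j$-th projection has dimension $t_j$. Choosing these projections first, we obtain
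$$c(r)=h(\nu)\,|\mathrm{GL}_d|\prod_j\frac{\binom{r_j}{t_j}_q}{|\mathrm{GL}_{r_j}|}.$$
Here $h(\nu)$ counts the subspaces of $\bigoplus_j\mathbb F_q^{t_j}$ with intersection dimensions $\nu$. The functions $r$ and $r^+$ have the same $\nu$, which proves the claim. ∎

**Lemma 3.3.** *Fix $L$ and a common rational PER $\epsilon\in(0,1)$. There is an integer $\gamma$, depending only on $L$ and $\epsilon$, with the following property. Given a polymatroid $r$ with $r([L])=d$, put*
$$B=3(d+\gamma)+1,\qquad \beta(S)=\sum_{j\in S}2^{j-1},\qquad r^+=r+B\beta,\qquad K=r^+([L]).$$
*Then, for every prime power $q$ and every $s\in\mathcal R_K$, we have $\Phi_s=\Phi_{r^+}$ if and only if $s$ is obtained from $r^+$ by relabelling the users.*

*Proof.* Relabelling clearly preserves $\Phi$. For the converse, write $\epsilon=a/b$. The weights $w_S=b^Lp_S$ are positive integers that depend only on $|S|$ and sum to $b^L$. Choose an integer $g$ with $2^g>b^L$, and put $\gamma=2^{L+1}g$. Suppose that
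$$\sum_Sw_S\,q^{K-r^+(S)}=\sum_Sw_S\,q^{K-s(S)}.\tag{5}$$

Sort the $2^{L+1}$ exponents, and cut the list into groups wherever two consecutive exponents differ by at least $g$. Let $e$ be the largest exponent in the lowest group. The contribution of this group to the difference of the two sides has absolute value at most $b^Lq^e<q^{e+g}$. By (5) it is also divisible by $q^{e+g}$, so it is zero. By induction, (5) holds within every group. In particular, every group contains terms from both sides.

Each group has diameter at most $\gamma$. The exponents on the left differ from each other by at least $B-d>\gamma$. So there are exactly $2^L$ groups, each with one term from each side.

Put $\beta'(T)=\beta(S)$ when the right term $T$ is grouped with the left term $S$. Then $\beta'$ is a bijection from the subsets of $[L]$ to $\{0,\dots,2^L-1\}$, and
$$|s(T)-B\beta'(T)|\le d+\gamma<B/3 .$$
Since $s$ is monotone and subadditive and $\beta'$ is integer-valued, $\beta'$ is also monotone and subadditive.

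Relabel the users of $s$ so that $\beta'(\{1\})<\dots<\beta'(\{L\})$. Exactly $\beta'(\{j\})$ sets have a value below $\beta'(\{j\})$, and by monotonicity they are all subsets of $[j-1]$. Hence $\beta'(\{j\})\le2^{j-1}$. Subadditivity now gives $\beta'\le\beta$. Both are bijections onto the same set, so $\beta'=\beta$. Each group therefore reads $w_Sq^{K-r^+(S)}=w_Sq^{K-s(S)}$, and $s=r^+$. ∎

In the setting of Lemma 3.3, define the interpolation polynomial
$$\sum_{N}\ell_N(q)\,\xi^N=\prod_s\frac{\xi-\Phi_s}{\Phi_{r^+}-\Phi_s},\tag{6}$$
where $s$ runs over the members of $\mathcal R_K$ that are not relabellings of $r^+$. Each $\ell_N$ is a rational function of $q$ with no pole at a prime power. The $L!$ relabellings of $r^+$ are distinct, because the values $r_j^+$ are distinct. Lemmas 3.1 and 3.2 therefore give
$$\sum_N\ell_N(q)\,P_L(K,N)=L!\ \mu_{r^+}\,\rho(q)\,c(r).\tag{7}$$
For fixed $L$, $\epsilon$ and $q$, we have $K=O(d+1)$, and the degree of (6) is at most $(K+1)^{2^L}$. Thus (7) computes $c(r)$ from delivery probabilities in time polynomial in $d$.

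**Theorem 3.2.** *For every $L\ge7$ and every common rational PER in $(0,1)$, there are $K$ and $N$ such that $P_L(K,N)$ is not a rational function of $q$.*

*Proof.* Let $r$ be the rank function of the Fano plane, extended by $L-7$ zero subspaces. The Fano plane is representable exactly in characteristic two. So $c(r)$ vanishes for all odd $q$ and is positive for all even $q$. No rational function behaves in this way. By (7), some $P_L(K,N)$ is not rational. ∎

*Remark 3.2.* The exact formulas in [3]–[5] are finite sums and products of rational functions of $q$, over ranges that do not depend on $q$. Theorem 3.2 excludes every formula of this form for seven or more users, without any complexity assumption.

### C. Computational Complexity

An *elementary system* $\Sigma$ consists of unknowns $v_1,\dots,v_k$ and equations of the forms
$$v_a=1,\qquad v_a=v_b,\qquad v_a+v_b=v_c,\qquad v_av_b=v_c,\tag{8}$$
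with distinct indices within each equation. Let $Z(\Sigma;q)$ be its number of solutions over $\mathbb F_q$. Any finite system of integer polynomial equations can be made elementary by naming intermediate values. This does not change its number of solutions over any field.

We fix one universal sequence of elementary systems. Decode $t\ge1$ as a triple $(i,n,T)$ by a polynomial pairing function, and run the $i$-th Turing machine on $1^n$ for $T$ steps. If it outputs an elementary system, with $k$ written in unary, call that system $\Sigma_t$. Otherwise let $\Sigma_t$ be $v_1=1$. Then $\Sigma_t$ can be computed in time polynomial in $t$.

The central step is that a fixed number of subspaces can simulate the whole sequence.

**Lemma 3.4.** *There is an absolute constant $L_0$ with the following property. Given $t$, one can compute in time polynomial in $t$ a set $\mathcal S_t$ of polymatroids on $[L_0]$ and a polynomial $\omega_t$, positive for $q\ge2$, such that*
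$$\sum_{r\in\mathcal S_t}c(r)=\omega_t(q)\,Z(\Sigma_t;q)\quad\text{for every prime power }q.\tag{9}$$
*All members of $\mathcal S_t$ have the same value $r([L_0])$, which is bounded by a polynomial in $t$.*

*Proof.* See Appendix A. ∎

**Theorem 3.3.** *Fix $L\ge L_0$ and a rational $\epsilon\in(0,1)$. Consider non-systematic RLNC over the homogeneous $L$-user network with PER $\epsilon$.*

*(a) For every fixed prime power $q$, computing $P_L(K,N)$ exactly is #P₁-complete. In particular, it is not possible in polynomial time unless* EXP = NEXP.

*(b) Let $Z(q)$ be the number of solutions over $\mathbb F_q$ of any finite system of integer polynomial equations. There are integers $K,D$ and rational functions $\lambda_0,\dots,\lambda_D$, with no poles at prime powers, such that for every prime power $q$*
$$Z(q)=\sum_{N=0}^D\lambda_N(q)\,P_L(K,N).$$

*Proof.* Adding zero subspaces extends Lemma 3.4 from $L_0$ to $L$. Apply (7) to each term of (9). All terms lead to the same $K$, so $Z(\Sigma_t;q)$ has an expression of the form in (b). Every elementary system occurs as some $\Sigma_t$, which proves (b). For fixed $q$, this expression can be evaluated in time polynomial in $t$, given the values of $P_L$.

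Now let $F$ be a function in #P₁. The Cook–Levin construction gives, in time polynomial in $n$, a circuit of NAND gates with exactly $F(n)$ satisfying inputs. Impose $v^2=v$ at each input, $v''=1-vv'$ at each gate, and $v=1$ at the output. The resulting elementary system has $F(n)$ solutions over every field. One fixed machine produces it in polynomial time, so it equals $\Sigma_t$ for an easily computed $t$ that is polynomial in $n$. This proves hardness.

For membership, write $\epsilon=a/b$ and decide each erasure by a uniform symbol from $[b]$. Then $b^{LN}q^{KN}P_L(K,N)$ counts the choices of coding vectors and symbols for which all users decode. Decoding is checked in polynomial time, so this is a #P₁ function of the pair $(K,N)$. ∎

*Remark 3.3.* For fixed $q$ and rational $\epsilon\in(0,1)$, part (a) is an equivalence. Every fixed number of users admits a polynomial-time exact formula if and only if every #P₁ function is computable in polynomial time. The theorem concerns exact values only. Monte Carlo simulation still gives additive approximations.

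### D. Systematic RLNC

**Theorem 3.4.** *Consider systematic RLNC.*

*(a) For $L\le3$ and rational PERs, $P_L^*(K,N)$ can be computed exactly in polynomial time.*

*(b) For $L\ge7$ and a common rational PER in $(0,1)$, some $P_L^*(K,N)$ is not a rational function of $q$.*

*(c) For fixed $L\ge L_0$, fixed $q$ and a fixed common rational PER in $(0,1)$, $P_L^*(K,N)$ cannot be computed exactly in polynomial time unless* EXP = NEXP.

*Proof.* Expansion (2) remains valid. The $N-K$ random packets contribute the factor $\Phi_r^{N-K}$. The systematic packets impose the condition $V_j\subseteq C_j$, where $C_j$ is spanned by the unit vectors that user $j$ has lost.

(a) We may take $L=3$, since a user with PER zero always decodes. The triple $C=(\mathbb F_q^K;C_1,C_2,C_3)$ is a direct sum of triples $T_S$, with multinomially distributed multiplicities. Let $\dim A_0=K$. The number of triples in $\mathbb F_q^K$ that are isomorphic to $A$ and satisfy $V_j\subseteq C_j$ is $\mathrm{Sur}(A,C)/|\mathrm{Aut}\,A|$. These numbers are given by (4). Summing over the classes of $A$ and $C$ evaluates (2).

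(b), (c) Let $\operatorname{supp}V$ be the set of coordinates on which $V$ is not identically zero. The condition $V_j\subseteq C_j$ has probability $\epsilon^{|\operatorname{supp}V_j|}$. With the coefficients of (6), we obtain
$$\sum_i\ell_i(q)\,P_L^*(K,K+i)=L!\ \mu_{r^+}\sum_{(V_1,\dots,V_L)}\ \prod_j\epsilon^{|\operatorname{supp}V_j|},$$
where the last sum is over the tuples with rank function $r^+$. Its terms are positive. By Lemma 3.2, the left side is therefore nonzero exactly when $c(r)>0$.

The Fano plane now gives (b). By (9), the same test decides whether $Z(\Sigma_t;q)>0$. As in the proof of Theorem 3.3, this decides every unary language in NP, which gives (c). ∎

## IV. Numerical Example

Take $L=3$, $K=q=2$ and $\epsilon=0.1$. Collecting equal bases in (3) gives
$$\begin{aligned}P_3(2,N)={}&1-9(0.55)^N+9(0.505)^N-3(0.5005)^N+6(0.325)^N\\&+18(0.3025)^N-36(0.28)^N-18(0.27775)^N+18(0.2755)^N\\&+6(0.2575)^N+36(0.25525)^N-36(0.253)^N+8(0.25075)^N .\end{aligned}$$
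For $N=3$ this is $0.4345$, whereas treating the users as independent gives $0.1847$.

The value can be checked directly. Of the $64$ coding matrices, $42$ have full rank. Among these, $6$, $18$ and $18$ let a given user decode with probability $0.972$, $0.891$ and $0.81$, respectively. Averaging the cubes over all $64$ matrices gives $0.4345$ again.

The base $0.2575$ shows why Lemma 3.3 is needed. Its coefficient combines $-6$, from three distinct lines, with $+12$, from two planes and a zero subspace.

## V. Conclusions and Future Work

For a fixed number of users, computing the exact reliability of non-systematic RLNC multicast is equivalent to counting tuples of subspaces by their rank function. This equivalence extends the exact analysis from two users to four. It also shows that the analysis cannot be extended to every fixed number of users. Formulas rational in $q$ fail from seven users on. Polynomial-time formulas fail beyond an absolute constant, unless EXP = NEXP.

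The thresholds are not yet sharp. We do not know whether $P_6$ is always a polynomial in $1/q$, or whether $P_5$ can be computed in polynomial time. Our constant $L_0$ comes from a universal machine, and we have made no attempt to keep it small. The four-user algorithm has a running time of high degree, and reducing that degree would be of practical value.

## Appendix A: Proof of Lemma 3.4

We translate $\Sigma_t$ into equations on strings, then on matrices, and finally into conditions on subspaces. At each stage the list of unknowns and conditions is fixed. Only a few integer parameters depend on $t$, and nothing depends on $q$.

### Step 1: From elementary systems to strings

A *string* is an element of $\mathcal A_n=\mathbb F_q[z]/(z^n)$. Write $a\circ b$ for the coefficientwise product, and $\operatorname{val}a$ for the least exponent occurring in $a$. A *string system* is a finite list of equations built from unknown strings, the constants $1$ and $z$, the ring operations and $\circ$. It may also prescribe the valuations of some unknowns. Its parameters are $n$ and these valuations.

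Two devices are available in a string system.

- The equation $(1-z)\mathbf 1=1$ defines the all-ones string. Using $\mathbf 1$ and $\circ$, any fixed integer polynomial can be applied coefficientwise.
- For a parameter $e<n$, the conditions
$$\operatorname{val}w=e,\qquad(1-z)h=w,\qquad h\circ h=h,\qquad h\circ(zh)=zh$$
have exactly one solution, in which $w=z^e$. Indeed, they make $h$ a nondecreasing string of zeros and ones whose first one is at position $e$.

**Claim 1.** *There is a fixed string system that has exactly $Z(\Sigma_t;q)$ solutions, for parameters that are polynomially bounded and computable in time polynomial in $t$.*

*Proof.* We use a deterministic one-tape machine that works on cells $1,2,\dots$. Besides a symbol, each cell holds a field element, its *load*, which the machine cannot read. Certain states exchange the load of the scanned cell with that of its right neighbour. Certain other states are *tests*. Each test asserts one of the equations (8) for the loads of the scanned cell and its two neighbours.

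The machine starts on cell $1$ with input $1^t$. The loads are $v_1,\dots,v_k$ in cells $1,\dots,k$ and zero elsewhere, where $k$ is the number of unknowns of $\Sigma_t$. The machine first computes $\Sigma_t$. For each equation, it then moves the relevant loads to cells $1,2,3$ by exchanges, performs the test, and undoes the exchanges. It halts within $\tau$ steps, with $\tau$ polynomial in $t$, and its configuration then stays fixed. Its moves do not depend on the loads, and all its tests hold exactly when $(v_1,\dots,v_k)$ solves $\Sigma_t$.

Encode a cell by a vector over $\mathbb F_q$. One coordinate is the load. The others are indicators of the possible pairs (symbol, state or absence of the head), except that a blank without the head has all indicators zero. The next content of a cell is $f(\text{left},\text{centre},\text{right})$ for a fixed integer polynomial map $f$ with $f(0,0,0)=0$. To obtain $f$, sum over the finitely many local patterns the indicator of the pattern times its outcome. In the same way we obtain an integer polynomial $g$ that is nonzero exactly when the centre cell performs a test that fails.

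Put $W=t+k+\tau+4$, so that cells $0$ and $W-1$ always have the zero encoding. Put $n=W(\tau+1)$. Let $\mathbf u$ be the vector of strings whose coefficient of $z^{Wj+i}$ is the content of cell $i$ at time $j$, for $0\le i<W$. With $f$ applied coefficientwise,
$$\mathbf u=\mathbf u_0+z^{W-1}f(z^2\mathbf u,z\mathbf u,\mathbf u),\tag{10}$$
where $\mathbf u_0$ encodes the initial configuration. Conversely, (10) determines $\mathbf u$ from $\mathbf u_0$, one coefficient at a time. All tests hold if and only if
$$g(z^2\mathbf u,z\mathbf u,\mathbf u)=0.\tag{11}$$

At most three components of $\mathbf u_0$ are nonzero:

- the component for the scanned input cell is $z$;
- the component for the other input cells is the string $a$ with $(1-z)a=z^2-z^{t+1}$;
- the load component is any string $p$ with $p\circ b=p$, where $(1-z)b=z-z^{k+1}$.

The monomials $z^{t+1}$, $z^{k+1}$ and $z^{W-1}$ are supplied by the second device. Together with (10) and (11), these conditions form a fixed string system. Its solutions correspond bijectively to the load vectors that solve $\Sigma_t$. ∎

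### Step 2: From strings to matrices

A *matrix system* is a finite list of noncommutative integer polynomial equations in unknown $d\times d$ matrices. It may also prescribe the ranks of some block matrices $[A\ B\ C]$ and $\left[\begin{smallmatrix}A\\B\end{smallmatrix}\right]$ formed from the unknowns. Blocks may repeat, so the ranks of $A$ and $[A\ B]$ are included. The parameters are $d$ and the prescribed ranks.

We must force a structure of unbounded size with a bounded number of conditions. For example, the equation $X^n=0$ is not available. We do this with two commuting matrices.

Put $m=2n$, $d=m(m+1)/2$, $\mathfrak m=(x,y)$ and $R=\mathbb F_q[x,y]/\mathfrak m^m$. Then $\dim R=d$. Impose
$$\begin{gathered}XY=YX,\qquad\operatorname{rank}[X\ Y]=d-1,\qquad\operatorname{rank}\begin{bmatrix}X\\Y\end{bmatrix}=d-m,\\\operatorname{rank}E=1,\qquad\operatorname{rank}[X\ Y\ E]=d.\end{gathered}\tag{12}$$

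**Claim 2.** *Conditions (12) hold if and only if $\mathbb F_q^d$ can be identified with $R$ so that $X$ and $Y$ are multiplication by $x$ and $y$, and the image of $E$ is spanned by $1$. They have $|\mathrm{GL}_d|(q^d-1)/(q-1)$ solutions.*

*Proof.* In $R$, the common kernel of $x$ and $y$ is spanned by the $m$ monomials of degree $m-1$. So (12) holds under such an identification.

The converse rests on the classical bound for the socle of a quotient of $\mathbb F_q[x,y]$, whose proof we include. Let $M$ be the largest invariant subspace on which $X$ and $Y$ are both nilpotent. It is a direct summand of the $\mathbb F_q[x,y]$-module $\mathbb F_q^d$. Its complement $M'$ satisfies $\mathfrak mM'=M'$ and contains no nonzero vector killed by $\mathfrak m$. Hence $\dim M/\mathfrak mM=1$, and Nakayama's lemma gives $M\cong\mathbb F_q[x,y]/I$ for an ideal $I$. The common kernel of $x$ and $y$ in $M$ has dimension $m$.

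Suppose that some $\varphi\in I$ has a term of degree less than $m$, and let $j$ be the least degree of its terms. Extend the field and change the variables linearly so that $x^j$ occurs in $\varphi$. This preserves the dimension of the common kernel. Since $x$ is nilpotent on $M$, the module $M/yM$ is then spanned by $1,x,\dots,x^{j-1}$. So the kernel of $y$ on $M$ has dimension at most $j<m$, a contradiction.

Thus $I\subseteq\mathfrak m^m$ and $\dim M\ge d$. It follows that $M$ is the whole space and $I=\mathfrak m^m$. The image of $E$ is spanned by a vector outside $\mathfrak mM$. Such a vector generates $M$, so we can identify it with $1$.

Finally, every solution arises from a linear isomorphism $\theta:R\to\mathbb F_q^d$ and a nonzero functional $\psi$, with $E=\theta(1)\psi$. Exactly $q-1$ pairs $(\theta,\psi)$ give the same solution. ∎

Fix a solution of (12) and such an identification. The matrices that commute with $X$ and $Y$ are exactly the multiplications by elements of $R$. For any matrix $H$, the equation $HE=0$ means $H(1)=0$.

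Let $\alpha,\beta\in\mathfrak m$, regarded as multiplication operators. The equations
$$HX=\alpha H,\qquad HY=\beta H,\qquad HE=E$$
have a unique solution $H$, namely the substitution $(x,y)\mapsto(\alpha,\beta)$. In this way we add unknown matrices $\pi$, $\pi'$ and $\Delta$ for the substitutions $(x,0)$, $(y,0)$ and $(xy,0)$. We also add an unknown $\delta$ with
$$\delta XY=XY\delta,\qquad\delta E=E,\qquad\delta X\pi=0,\qquad\delta Y\pi'=0.$$
Every monomial is a power of $xy$ times $1$, $x^i$ or $y^i$, with $i\ge1$. So the unique solution $\delta$ fixes the monomials $x^iy^i$ and kills all others.

For $a\in R$, put $\bar a=a(z,0)\bmod z^n$. This defines a ring homomorphism onto $\mathcal A_n$, with fibres of size $q^{d-n}$. In $R$ we have $(xy)^i\ne0$ exactly for $i<n$. Hence $\Delta(a)=\bar a(xy)$ vanishes if and only if $\bar a=0$. Moreover,
$$\delta\big(\pi(a)\,\pi'(b)\big)=(\bar a\circ\bar b)(xy).$$

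By naming intermediate values, rewrite the system of Claim 1 using only the equations $c=1$, $c=z$, $c=a+b$, $c=ab$ and $c=a\circ b$. This preserves the number of solutions. Let $s$ be the resulting number of unknown strings. Represent each of them by an element of $R$, that is, by a matrix commuting with $X$ and $Y$. The five kinds of equation become
$$\Delta(c-1)=0,\quad\Delta(c-x)=0,\quad\Delta(c-a-b)=0,\quad\Delta(c-ab)=0,\quad\Delta(c)=\delta\big(\pi(a)\pi'(b)\big).$$

Each of these is a matrix equation, obtained by multiplying on the right by $E$. The last one also uses the matrix of multiplication by $\pi(a)$. If $A$ represents $a$, this is the unique matrix $A'$ that commutes with $X$ and $Y$ and satisfies $A'E=\pi AE$.

Multiplication by $\Delta(a)$ is introduced in the same way. If $\operatorname{val}\bar a=e<n$, then $\Delta(a)$ is $(xy)^e$ times a unit, and this matrix has rank $\binom{m-2e+1}{2}$. These ranks are positive and distinct, while $\bar a=0$ gives rank zero. So each valuation condition becomes a rank condition.

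All conditions depend only on the strings $\bar a$, and all auxiliary matrices are uniquely determined. We have therefore obtained a fixed matrix system with
$$|\mathrm{GL}_d|\,\frac{q^d-1}{q-1}\,q^{s(d-n)}\,Z(\Sigma_t;q)\tag{13}$$
solutions.

### Step 3: From matrices to subspaces

This step is the von Staudt construction with matrix coordinates (compare [11]). We give it in full in order to count solutions. By naming intermediate values again, assume that every equation has the form $A=I$, $C=A+B$ or $C=BA$.

Work in $\mathbb F_q^{3d}$. Every subspace introduced below is required to have dimension $d$.

First take $Q_1,Q_2,Q_3$ whose sum has dimension $3d$. For $ij\in\{12,23\}$, take $I_{ij}$ such that $I_{ij}+Q_i$, $I_{ij}+Q_j$ and $I_{ij}+Q_i+Q_j$ all have dimension $2d$. The group $\mathrm{GL}_{3d}$ acts transitively on these five-tuples, with stabiliser $\mathrm{GL}_d$. So there are $|\mathrm{GL}_{3d}|/|\mathrm{GL}_d|$ of them. For each one, choose coordinates in which the $Q_i$ are the three blocks, $I_{12}=\{(u,-u,0)\}$ and $I_{23}=\{(0,u,-u)\}$.

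For each unknown matrix $A$ and each $ij\in\{12,23,13\}$, take $A_{ij}$ with
$$\dim(A_{ij}+Q_j)=\dim(A_{ij}+Q_i+Q_j)=2d.$$
Then $A_{ij}$ consists of the vectors with $u$ in block $i$, $-Hu$ in block $j$ and zero in the remaining block, for a unique matrix $H$.

If subspaces of types $12$, $23$ and $13$ have matrices $A$, $B$ and $C$, then their sum has dimension $2d+\operatorname{rank}(C-BA)$. Hence the conditions
$$\dim(A_{12}+I_{23}+A_{13})=\dim(I_{12}+A_{23}+A_{13})=2d$$
make the three subspaces $A_{ij}$ represent one matrix $A$.

For each ordered pair of unknowns $A,B$, take $\Gamma_{AB}$ with
$$\dim(\Gamma_{AB}+A_{12}+Q_3)=\dim(\Gamma_{AB}+B_{13}+Q_2)=2d.$$
The only such subspace is $\Gamma_{AB}=\{(u,-Au,-Bu)\}$. The matrix system now translates as in Table II.

**Table II.** Matrix conditions as conditions on a rank function.

| Matrix condition | Subspace condition |
|---|---|
| $A=I$ | $\dim(A_{12}+I_{12})=d$ |
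| $C=BA$ | $\dim(A_{12}+B_{23}+C_{13})=2d$ |
| $C=A+B$ | $\dim(\Gamma_{AB}+I_{23}+C_{13})=2d$ |
| $\operatorname{rank}[A\ B\ C]=e$ | $\dim(Q_1+A_{12}+B_{12}+C_{12})=d+e$ |
| $\operatorname{rank}\left[\begin{smallmatrix}A\\B\end{smallmatrix}\right]=e$ | $\dim(Q_1+\Gamma_{AB})=d+e$ |

Let $L_0$ be the number of subspaces introduced. It depends on neither $t$ nor $q$. Let $\mathcal S_t$ be the set of polymatroids on $[L_0]$ with $r([L_0])=3d$ that satisfy all the dimension conditions above. There are at most $(3d+1)^{2^{L_0}}$ candidates, so $\mathcal S_t$ can be listed in time polynomial in $t$. Multiplying (13) by the number of five-tuples gives (9), with
$$\omega_t(q)=|\mathrm{GL}_{3d}|\ \frac{q^d-1}{q-1}\ q^{s(d-n)}.\qquad∎$$
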